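\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathsf e}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{The Statistical Price of \textit{c}-Rectification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A flow-based generator learns a distribution and also a coupling. We ask how much the coupling adds to the minimax risk, in the Gaussian-ratio H\"older model of Wang, Xu, Liu and Zhou. For one rectification from Gaussian noise it adds nothing: in every dimension, the minimax risk of the map is asymptotically equal, with constant one, to the minimax squared Wasserstein risk of the target. Continuing to the optimal transport map, as \textit{c}-rectified flow is designed to do, multiplies the risk by a factor that can be arbitrarily large in every dimension $d\ge2$. In the plane this factor always exceeds one, and the Wasserstein risk for smoothness $\alpha$ is $(1+o(1))(\log n)^2/(4(\alpha+1)n)$. For a non-Gaussian planar source, the rectified map costs exactly $1+\chi^2$ times as much, where $\chi^2$ is the divergence of the direction of the centered source from the uniform law. The proofs identify the derivative of the rectified map with Bogovski\u{\i}'s inverse of the divergence, up to a low-frequency remainder.
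\end{abstract}

\maketitle

\section{Introduction}

Rectified flow \cite{LGL} turns the independent coupling of a source $P$ and a target $Q$ into a transport map $R_{P,Q}$. Its cost-aware version, \textit{c}-rectified flow \cite{Liu}, keeps only the gradient part of the velocity and is meant to be iterated. Wang, Xu, Liu and Zhou \cite{WXLZ} give conditions under which the iteration converges to the optimal transport map. They then estimate this map from samples, by estimating the marginals in Wasserstein distance and applying a stability inequality.

We consider their statistical model. We observe
\[
Y_1,\dots,Y_n\overset{\mathrm{i.i.d.}}{\sim}Q,
\]
where the density of $Q$ with respect to the standard Gaussian measure $\gamma$ is H\"older smooth and bounded away from zero and infinity. When the source is $\gamma$, the \textit{c}-rectified iteration has two distinguished members: its first iterate $R_{\gamma,Q}$ and its intended limit, the Brenier map $T_Q^*$. Both generate $Q$, so neither is easier to estimate than $Q$ itself.

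This suggests a question. \emph{How much harder is each map to learn than the distribution it generates? In particular, does lowering the transport cost by \textit{c}-rectification change the statistical difficulty?} Stability inequalities do not decide this, because the answer lies in the constants and logarithms that they lose.

We show that the first iterate is statistically free and that the limit is not. The reason is geometric. When a little mass is added to the target at a point, a transport map responds by drawing mass toward that point along rays. The response is smallest when all directions are used equally. Rectified flow uses the directions of the centered source, whatever the target is. The Brenier map uses directions determined by its own Jacobian.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{The linear response of rectified flow is a Bogovski\u{\i} operator.} Up to a low-frequency remainder, the derivative of $R_{P,Q}$ in $Q$ is an explicit convolution. Its singularity depends on the source only through the law $\nu_P$ of the direction of $X-\E X$, where $X\sim P$ (Theorem~\ref{thm:response}).

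\item \textbf{One rectification from Gaussian noise is exactly efficient.} If $\nu_P$ is uniform, the minimax risks of the map and of the distribution have ratio tending to one, in every dimension (Theorem~\ref{thm:efficient}). For $d\ge3$, the rectified map attains the Wasserstein rate for every source in the model, even an unknown one (Theorem~\ref{thm:rate}).

\item \textbf{The planar constants are explicit.} For $d=2$ we find the Wasserstein minimax risk together with its constant. The rectified map multiplies it by exactly $1+\chi^2(\nu_P\,\|\,\mathrm{Unif})$, so uniformity of $\nu_P$ is also necessary for efficiency (Theorem~\ref{thm:plane}).

\item \textbf{The optimal map is harder to learn.} For $d=2$ its minimax constant is strictly larger, for every choice of the model parameters. For every $d\ge2$, the ratio of risks can be made arbitrarily large by decreasing the lower bound on the density (Theorem~\ref{thm:price}).
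\end{itemize}

\subsection{Related Works}

The model and the use of a spatially varying bandwidth come from \cite{WXLZ}. That paper bounds the squared Wasserstein risk by a constant times $n^{-2(\alpha+1)/(2\alpha+d)}$ for $d\ge3$, and by a constant times $(\log n)^3/n$ for $d=2$. On bounded domains, Wasserstein minimax rates are due to Niles-Weed and Berthet \cite{NWB}. Rates for smooth Brenier maps were obtained in \cite{HR,MBNW,BM}. We borrow from \cite{HR} the device of building lower bounds by perturbing a convex potential.

Three works are closest to our question. Mena, Kuchibhotla and Wasserman \cite{MKW} study estimation of the rectified map. As noted in \cite{WXLZ}, their rate under H\"older assumptions is slower than the optimal transport rate. We show that no such slowdown is necessary in the present model. Balakrishnan \cite{Bal} shows that estimating any valid transport map is at least as hard as estimating the target in Wasserstein distance. Our results show when this lower bound is attained with constant one. Chewi, Eichinger and Pooladian \cite{CEP} study $R_{\gamma,Q}$, which is the Kim--Milman map \cite{KM}. They prove that it is Lipschitz stable in $W_2$ up to a target-dependent constant and a logarithm. Their hypotheses are much weaker than ours, but the resulting risk bound loses a squared logarithm and requires a Gaussian source.

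Linearizing $W_2$ to obtain exact planar constants is the method of \cite{CLPS,AST}. For the empirical measure of a planar Gaussian sample, the order $(\log n)^2/n$ is due to Ledoux \cite{Led} and Talagrand \cite{Tal}, and the constant to Caglioti and Pieroni \cite{CP}. Those results concern one estimator at one distribution. Our kernel is the classical one of Bogovski\u{\i} \cite{Bog}.

\subsection{Organization}
Section~\ref{sec:background} defines the model and the risks. Section~\ref{sec:response} describes the derivative of the rectified map. Section~\ref{sec:stat} gives its statistical guarantees, and Section~\ref{sec:price} treats the optimal map. The proofs are in Appendices~\ref{app:response}--\ref{app:price}.

\subsection{Notations}
The density of $\gamma$ is $\varphi$, and $\langle y\rangle=1+|y|$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$ and $\|\cdot\|_{L^p}$ for Lebesgue norms. Convolutions are taken with respect to Lebesgue measure. The Fourier transform is $\widehat f(\xi)=\int e^{-i\xi\cdot y}f(y)\dd y$.

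Let $N=-\Delta+y\cdot\nabla$ be the Ornstein--Uhlenbeck operator, and set $\|f\|_{H^t}=\|(1+N)^{t/2}f\|$. We use the standard bounds
\begin{equation}\label{eq:hermite}
\|\langle y\rangle^i\nabla^jf\|\lesssim\|f\|_{H^{i+j}},\qquad
\|f\|_{H^2}\lesssim\|f\|+\|\nabla f\|+\|\nabla^2f\|.
\end{equation}
Unless stated otherwise, constants depend only on the model parameters, and $o(\cdot)$ terms are uniform over the model.

\section{Background}\label{sec:background}

\subsection{The Gaussian-ratio Model}
Fix $d\ge2$, $\alpha>1$, $0<C_1<1<C_2$ and $L>\|1\|_{C^\alpha}$. As in \cite{WXLZ}, let
\[
\F=\Big\{r:\ \int r\dd\gamma=1,\quad C_1\le r\le C_2,\quad \|r\|_{C^\alpha(\R^d)}\le L\Big\},
\]
where $C^\alpha$ means $C^{\alpha-1,1}$ for integer $\alpha$. We identify $r$ with the measure $r\gamma$. The source is $P=a\gamma$ and the target is $Q=r\gamma$, with $a,r\in\F$. Their Lebesgue densities are $p$ and $q$, and $m$ is the mean of $P$.

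\subsection{Rectified Flow}
Take independent $X_0\sim P$ and $X_1\sim Q$. Dividing $(1-t)X_0+tX_1$ by $\sqrt{t^2+(1-t)^2}$ and changing time gives $Z_s=\cos s\,X_1+\sin s\,X_0$, for $0\le s\le\pi/2$. The density of $Z_s$ with respect to $\gamma$ and the velocity $\E[\dot Z_s\mid Z_s=z]$ are
\begin{equation}\label{eq:velocity}
\begin{aligned}
\rho_s(z)&=\int r(\cos s\,z-\sin s\,w)\,a(\sin s\,z+\cos s\,w)\dd\gamma(w),\\
v_s(z)&=\frac1{\rho_s(z)}\int w\,r(\cos s\,z-\sin s\,w)\,a(\sin s\,z+\cos s\,w)\dd\gamma(w).
\end{aligned}
\end{equation}
Thus $\rho_s\asymp1$, and $v_s$ and $\nabla v_s$ are bounded and continuous. The flow $S_s$ of $v_s$ is uniformly bi-Lipschitz, moves points by a bounded distance, and pushes $Q$ to $\rho_s\gamma$. The rectified map is $R_{P,Q}=S_{\pi/2}^{-1}$. We write $R_r$ for it when $P$ is fixed. By symmetry, $R_{Q,P}=R_{P,Q}^{-1}$.

\subsection{\textit{c}-Rectified Flow and Optimal Transport}
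For $P=\gamma$ the velocity is a gradient \cite{HCD}. Hence $R_{\gamma,Q}$ is also the first quadratic \textit{c}-rectified iterate. Under the regularity hypotheses of \cite{WXLZ}, the iterates converge to the Brenier map $T_Q^*$ from $\gamma$ to $Q$. Our results concern the two maps themselves and do not use those hypotheses.

We need the following stability estimate \cite{MBNW}, \cite[Corollary~1]{BM}. If $\lambda_1I\preceq\nabla T_Q^*\preceq\lambda_2I$ on $\R^d$ with $\lambda_1>0$, then every $Q'$ with finite second moment satisfies
\begin{equation}\label{eq:OTstab}
\|T^*_{Q'}-T^*_Q\|^2\le(\lambda_2/\lambda_1)\,W_2^2(Q',Q).
\end{equation}

\subsection{Three Minimax Risks}
With infima over all estimators based on $Y_1,\dots,Y_n$, define
\begin{gather*}
\cW_n=\inf_{\check Q}\sup_{Q\in\F}\E\,W_2^2(\check Q,Q),\\
\cR_n(P)=\inf_{\check T}\sup_{Q\in\F}\E\|\check T-R_{P,Q}\|_{L^2(P)}^2,\qquad
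\cB_n=\inf_{\check T}\sup_{Q\in\F}\E\|\check T-T_Q^*\|^2.
\end{gather*}
Pushing the source forward by $\check T$ gives, as in \cite{Bal},
\begin{equation}\label{eq:trivial}
\cW_n\le\cR_n(P),\qquad \cW_n\le\cB_n.
\end{equation}
In dimension one both maps are monotone and the three risks coincide, which is why we take $d\ge2$. Set
\[
\varrho_n=\frac{(\log n)^2}{n}\quad(d=2),\qquad
\varrho_n=n^{-\frac{2(\alpha+1)}{2\alpha+d}}\quad(d\ge3).
\]

\section{Linear Response of Rectified Flow}\label{sec:response}

For $X\sim P$, the direction of $X-m$ has density
\[
\nu_P(\omega)=\int_0^\infty p(m+t\omega)\,t^{d-1}\dd t
\]
on the unit sphere. Define
\[
\kappa(P)=|S^{d-1}|\int_{S^{d-1}}\nu_P^2=1+\chi^2(\nu_P\,\|\,\mathrm{Unif}).
\]
With $k(w)=w\,p(m+w)$, the truncated Bogovski\u{\i} kernel of $P$ is
\begin{equation}\label{eq:K}
K^P_\sigma(z)=\int_0^\sigma u^{-d}k(z/u)\dd u
=\frac z{|z|^d}\int_{|z|/\sigma}^\infty p\Big(m+t\frac z{|z|}\Big)t^{d-1}\dd t.
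\end{equation}
The second expression shows that
\begin{equation}\label{eq:Kbounds}
|K^P_\sigma(z)|\le\frac{\nu_P(z/|z|)}{|z|^{d-1}},\qquad
|\nabla^iK^P_\sigma(z)|\lesssim|z|^{1-d-i}e^{-c|z|^2/\sigma^2}\quad(i=0,1).
\end{equation}

Fix $1<\beta<\beta'<\bar\alpha:=\min\{\alpha,3/2\}$, and put $\varepsilon=1-\beta'/\bar\alpha$. For $\Lambda\ge2$ define
\[
\|h\|_{(s)}=\|(1+s^2N)^{-\beta/2}h\|,\quad
[h]=\int_0^{\pi/2}\|h\|_{(s)}\dd s,\quad
[h]_\Lambda=\int_0^{\pi/2}(1\wedge s\Lambda)^\varepsilon\|h\|_{(s)}\dd s.
\]
The norm $[h]$ has order $-1$, like the Wasserstein distance. The norm $[h]_\Lambda$ discounts frequencies above $\Lambda$.

\begin{theorem}[Linear response]\label{thm:response}
Fix $P\in\F$. There are linear operators $\D_r$, $r\in\F$, acting on bounded functions, such that
\[
\partial_\lambda R_{r_\lambda}=(\D_{r_\lambda}h)\circ R_{r_\lambda}
\]
along every segment $r_\lambda=r+\lambda h$ in $\F$. For every bounded $h$ and every $\Lambda\ge2$,
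\begin{align}
\|\D_rh\|&\lesssim[h],\label{eq:resp1}\\
\big\|\D_rh+r^{-1}K^P_{1/\Lambda}*h\big\|&\lesssim[h]_\Lambda+e^{-c\Lambda^2}\|h\|_\infty.\label{eq:resp2}
\end{align}
If $\nu_P$ is uniform, then \eqref{eq:resp2} also holds with $K^\gamma_{1/\Lambda}$ in place of $K^P_{1/\Lambda}$.
\end{theorem}

\begin{corollary}[Stability in both marginals]\label{cor:stability}
For $a,a',r,r'\in\F$,
\[
\|R_{a\gamma,r\gamma}-R_{a'\gamma,r'\gamma}\|\lesssim[a-a']+[r-r'].
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:response}. For the Gaussian source,
\begin{equation}\label{eq:Kgauss}
\widehat{K^\gamma_\sigma}(\xi)=-i\,\frac{\xi}{|\xi|^2}\big(1-e^{-\sigma^2|\xi|^2/2}\big).
\end{equation}
At high frequency the response is therefore a gradient \emph{in the target variable}. This is the displacement of least norm that produces a given change of density. The Jacobian of $R_r$ does not enter the leading term, however far $Q$ is from $\gamma$.

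\section{Statistical Guarantee of Rectified Flow}\label{sec:stat}

\subsection{Main Statistical Results}

\begin{theorem}[Efficiency]\label{thm:efficient}
Let $d\ge2$, and let $P\in\F$ have uniform $\nu_P$, for example $P=\gamma$. Then
\[
\lim_{n\to\infty}\frac{\cR_n(P)}{\cW_n}=1.
\]
\end{theorem}

\begin{theorem}[Exact risks in the plane]\label{thm:plane}
Let $d=2$ and $P\in\F$. Then
\[
\cW_n=\frac{1+o(1)}{4(\alpha+1)}\,\frac{(\log n)^2}n,\qquad
\cR_n(P)=\frac{\kappa(P)+o(1)}{4(\alpha+1)}\,\frac{(\log n)^2}n.
\]
\end{theorem}

\begin{theorem}[Higher dimensions]\label{thm:rate}
Let $d\ge3$. Then $\cW_n\asymp\cR_n(P)\asymp\varrho_n$ for every $P\in\F$. The same order is attained when $P\in\F$ is unknown and is observed through $n$ further samples. Moreover,
\begin{equation}\label{eq:C1upper}
\limsup_{n\to\infty}\frac{\cR_n(\gamma)}{\varrho_n}\le C(\alpha,d,L)\,C_1^{-\frac{d-2}{2\alpha+d}}.
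\end{equation}
\end{theorem}

The proofs are in Appendix~\ref{app:stat}. For $d\ge3$ we do not know the asymptotic constant of $\cW_n$. Theorem~\ref{thm:efficient} does not need it, since the procedure below converts an arbitrary estimator of $Q$ into an equally accurate estimator of the map.

\subsection{Construction of the Estimator}\label{sec:estimator}
From now on $\Lambda=(\log n)^2$. We take $K=K^\gamma_{1/\Lambda}$ if $\nu_P$ is uniform, and $K=K^P_{1/\Lambda}$ otherwise.

Choose a nonnegative $\chi^\circ\in C_c^\infty(-1,1)$ whose integer translates sum to one. For $\ell\ge0$ put $\chi_\ell(y)=\chi^\circ(|y|^2/2-\ell)$. With $\ell_*=\lfloor\log n-(\log n)^{1/3}\rfloor$, let
\[
\chi=\sum_{\ell\le\ell_*}\chi_\ell,\qquad
\chi_+=\sum_{\ell\le\ell_*+2}\chi_\ell,\qquad
\Omega=\{|y|^2/2\le\ell_*+3\}.
\]
Let $\Theta$ be a smooth radial function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil+2$. Write $\Theta_b=b^{-d}\Theta(\cdot/b)$. Our preliminary estimator is
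\begin{equation}\label{eq:linear}
\tilde r(y)=\sum_{0\le\ell\le\log n}\frac{\chi_\ell(y)}n\sum_{i=1}^n\frac{\Theta_{b_\ell}(y-Y_i)}{\varphi(Y_i)},
\qquad
b_\ell=\frac1{\sqrt{1+\ell}}\Big(\frac{C_1e^\ell}n\Big)^{\frac1{2\alpha+d}}.
\end{equation}
We also use a pilot $r^0\in\F$, given by Lemma~\ref{lem:pilot}, whose error on $\Omega$ is at most $\delta_n=C\exp\{-(\log n)^{1/3}/(d+3)\}$ with high probability. The main term and the remainder in Theorem~\ref{thm:response} are measured by
\[
\|h\|_K^2=\int\frac{\chi_+}{r^0}|K*(\chi h)|^2\dd\gamma,\qquad
\err(h)=[\chi h]_\Lambda+[(1-\chi)h].
\]
The inner product of the first seminorm is $\langle h,g\rangle_K=\int u_h\,g\dd\gamma$, where
\[
u_h(x)=\frac{\chi(x)}{\varphi(x)}\int K(y-x)\cdot F_h(y)\dd y,\qquad
F_h=\frac{\chi_+\varphi}{r^0}\,K*(\chi h).
\]
By Lemma~\ref{lem:linear}, we may fix $M_n\to\infty$ with $M_n\sup_{r\in\F}\E\,\err(\tilde r-r)^2=o(\varrho_n)$.

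\begin{algorithm}[ht]
\caption{From an estimated marginal to an estimated rectified map}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the sample, the source $P$, and a finite signed measure $\check Q$ estimating $Q$.
\State Compute $\tilde r$ and $r^0$, and set $\F^0=\{f\in\F:\sup_\Omega|f-r^0|\le\delta_n\}$.
\State Choose $\hat r\in\F^0$ minimizing
$\ \|f\|_K^2-2\int u_f\dd\check Q+M_n\,\err(f-\tilde r)^2$.
\State \textbf{Output:} $R_{\hat r}$.
\end{algorithmic}
\end{algorithm}

The objective is continuous, and $\F^0$ is compact for locally uniform convergence, so a measurable minimizer exists. We make no claim about running time.

\section{Statistical Price of \textit{c}-Rectification}\label{sec:price}

We now fix the source $\gamma$ and compare the optimal map with the first iterate.

\begin{theorem}[The optimal map is harder to learn]\label{thm:price}\leavevmode
\begin{enumerate}
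\item If $d=2$, then for all admissible $(C_1,C_2,L,\alpha)$,
\[
\liminf_{n\to\infty}\frac{\cB_n}{\cR_n(\gamma)}>1.
\]
\item For every $d\ge2$ there is $C_0=C_0(\alpha,d)$ such that, whenever $C_2,L\ge C_0$,
\[
\liminf_{n\to\infty}\frac{\cB_n}{\cR_n(\gamma)}\ge\frac{c(\alpha,d,L)}{\sqrt{C_1}},\qquad c(\alpha,d,L)>0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. Where the Brenier map has Jacobian $A$, its response at frequency $\xi$ has size $|A\xi|/(\xi^\top A\xi)$. This exceeds the value $1/|\xi|$ in \eqref{eq:Kgauss} unless $\xi$ is an eigenvector of $A$.

\begin{remark}[Log-concave targets]
The plug-in theorem of \cite{WXLZ} also assumes $\lambda_1I\preceq-\nabla^2\log q\preceq\lambda_2I$. Suppose that $d=2$, $\alpha\ge2$ and $0<\lambda_1<1<\lambda_2$. The alternatives used for Theorems~\ref{thm:plane} and~\ref{thm:price}(1) can be taken arbitrarily close to $1$ in $C^\alpha$, so both results persist on this subclass. Inserting our marginal estimator into that plug-in theorem then shows that the Brenier risk on the subclass has exact order $(\log n)^2/n$.
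\end{remark}

We do not determine the exact constant of $\cB_n$, nor the risks of the intermediate \textit{c}-rectified iterates.

\appendix

\section{Proof of Section~\ref{sec:response}}\label{app:response}

Call a function $\Phi$ of $w\in\R^d$ \emph{$B$-admissible} if its $C^{\beta'}$ norm on the unit ball about $w$ is at most $Be^{C|w|}$, for every $w$. Here $C$ is a fixed large constant.

\begin{lemma}\label{lem:kernel}
If $\Phi(y,\cdot)$ is $B$-admissible for every $y$, then for $0<s\le\pi/2$,
\[
\Big\|y\mapsto\int\Phi(y,w)\,h(\cos s\,y-\sin s\,w)\dd\gamma(w)\Big\|\lesssim B\|h\|_{(s)}.
\]
\end{lemma}

\begin{proof}
Mollify $\Phi(y,\cdot)$ at the scales $2^{-j}$, $j\ge0$, with an even compactly supported kernel. The first mollification has $H^2$ norm $O(B)$. By \eqref{eq:hermite}, successive differences have $L^2(\gamma)$ norm $O(B2^{-j\beta'})$ and $H^2$ norm $O(B2^{j(2-\beta')})$. Interpolating and summing gives $\|\Phi(y,\cdot)\|_{H^\beta}\lesssim B$.

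Let $h=\sum_ih_i$ be the decomposition by Hermite degree. The function $h_i(\cos s\,y-\sin s\,w)$ splits orthogonally into components of degree $j$ in $w$ and $i-j$ in $y$. Their squared norms are $\binom ij(\sin s)^{2j}(\cos s)^{2i-2j}\|h_i\|^2$. Hence, by the Chernoff bound,
\begin{align*}
\int\|h(\cos s\,y-\sin s\,\cdot)\|_{H^{-\beta}}^2\dd\gamma(y)
&=\sum_i\|h_i\|^2\,\E\big(1+\mathrm{Bin}(i,\sin^2s)\big)^{-\beta}\\
&\lesssim\sum_i\|h_i\|^2(1+is^2)^{-\beta}=\|h\|_{(s)}^2.
\end{align*}
The lemma follows from the duality of $H^\beta$ and $H^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
\textit{Step 1: the derivative.} By \eqref{eq:velocity}, the derivative of $v_s$ in the direction $h$ is
\[
v_s'(z)=\frac1{\rho_s(z)}\int(w-v_s(z))\,a(\sin s\,z+\cos s\,w)\,h(\cos s\,z-\sin s\,w)\dd\gamma(w).
\]
Differentiating $S_{\pi/2}\circ R_r=\id$ and using variation of constants gives the claimed identity, with
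\[
\D_rh(y)=-\int_0^{\pi/2}(\nabla S_s(y))^{-1}v_s'(S_s(y))\dd s.
\]
Put $z=S_s(y)$ and $b=\cot s\,(z-y)$. The vector $b$ is bounded because $v_s$ is. Shifting $w$ by $b$ yields
\begin{gather*}
\D_rh(y)=-\int_0^{\pi/2}\!\!\int\Phi_s(y,w)\,h(\cos s\,y-\sin s\,w)\dd\gamma(w)\dd s,\\
\Phi_s(y,w)=\frac{(\nabla S_s(y))^{-1}}{\rho_s(z)}\,(w+b-v_s(z))\,a\big(\sin s\,z+\cos s\,(w+b)\big)\,e^{-b\cdot w-|b|^2/2}.
\end{gather*}
The local $C^{\bar\alpha}$ norms of $\Phi_s(y,\cdot)$ are $O(e^{C|w|})$, uniformly in $s$ and $y$. Lemma~\ref{lem:kernel} now gives \eqref{eq:resp1}.

\smallskip\noindent\textit{Step 2: small angles.} Let $|y|\le\Lambda$ and $\sin s\le1/\Lambda$. Put $b'=\tan(s/2)\,y$ and
\[
\Phi_s^0(y,w)=\frac{\cos s}{r(y)}\frac{k(w+b')}{\varphi(w)}
=\frac{\cos s}{r(y)}(w+b')\,a(m+b'+w)\,e^{-(m+b')\cdot w-|m+b'|^2/2}.
\]
Since $\cos s\,y-\sin s\,w=y-\sin s\,(w+b')$, the substitution $u=\sin s$ in \eqref{eq:K} gives
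\begin{equation}\label{eq:Krep}
\frac{K^P_{1/\Lambda}*h(y)}{r(y)}=\int_0^{\arcsin(1/\Lambda)}\!\!\int\Phi_s^0(y,w)\,h(\cos s\,y-\sin s\,w)\dd\gamma(w)\dd s.
\end{equation}
The functions $a$ and $r$ are Lipschitz, $\rho_0=r$, and $v_0=m$. Therefore
\[
|\rho_s(z)-r(y)|+|v_s(z)-m|+|b-m|+|\nabla S_s(y)-I|+|b'|+|\sin s\,z|\lesssim s\langle y\rangle.
\]
It follows that $|\Phi_s-\Phi_s^0|\lesssim s\Lambda e^{C|w|}$. Both kernels have local $C^{\bar\alpha}$ norms $O(e^{C|w|})$, so by interpolation their difference is $O((s\Lambda)^\varepsilon)$-admissible. Apply Lemma~\ref{lem:kernel} to this difference when $\sin s\le1/\Lambda$, and to $\Phi_s$ otherwise. This proves \eqref{eq:resp2} on $\{|y|\le\Lambda\}$. The complement has measure $O(e^{-c\Lambda^2})$, and both terms on the left of \eqref{eq:resp2} are pointwise $O(\|h\|_\infty)$.

For later use, \eqref{eq:Krep} with $r=1$ also gives
\begin{equation}\label{eq:Kcrude}
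\|\mathbf 1_{\{|y|\le\Lambda\}}K^P_{1/\Lambda}*h\|\lesssim[h],
\end{equation}
with a constant depending only on $(\alpha,d)$ when $P=\gamma$.

\smallskip\noindent\textit{Step 3: uniform directions.} We have $K^P_\sigma-K^\gamma_\sigma=\sigma^{1-d}J(\cdot/\sigma)$, where
\[
J(z)=z\int_1^\infty\{p(m+tz)-\varphi(tz)\}\,t^{d-1}\dd t.
\]
If $\nu_P=\nu_\gamma$, the integral over $(0,\infty)$ vanishes for $z\ne0$, so we may replace $\int_1^\infty$ by $-\int_0^1$. This shows that $J$ is $C^{\bar\alpha}$ near the origin. The displayed formula bounds its local $C^{\bar\alpha}$ norms elsewhere by $O(e^{C|z|}\varphi(z))$. Thus $J(w+b')/\varphi(w)$ is $O(1)$-admissible for $|y|\le\Lambda$ and $\sin s=\sigma=1/\Lambda$. By Lemma~\ref{lem:kernel}, changing the kernel costs $O(s\|h\|_{(s)})$ on this ball. This is $O([h]_\Lambda)$ because $\|h\|_{(s)}$ decreases in $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
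Integrating \eqref{eq:resp1} along the segment from $r$ to $r'$ handles the target. For the source, let $P'=a'\gamma$ and $x=R_{Q,P}(y)$. Since $R_{P',Q}$ is Lipschitz and inverts $R_{Q,P'}$,
\[
|R_{P',Q}(x)-R_{P,Q}(x)|\lesssim|R_{Q,P}(y)-R_{Q,P'}(y)|.
\]
Integrate the square against $Q$, and apply the first case with source $Q$.
\end{proof}

\section{Proof of Section~\ref{sec:stat}}\label{app:stat}

\subsection{Technical Preparation}

\begin{lemma}[Pilot]\label{lem:pilot}
There is an estimator $r^0\in\F$ such that $\sup_\Omega|r^0-r|\le\delta_n$ with probability $1-O(n^{-2})$.
\end{lemma}

\begin{proof}
Use a grid of side $\delta=\exp\{-(\log n)^{1/3}/(d+3)\}$. Each cube meeting $\Omega$ has mass at least $c\delta^{-3}/n$. By Bernstein's inequality, its empirical mass has relative error at most $\delta$ except with probability $2e^{-c/\delta}$. There are at most $n$ such cubes for large $n$, and $1/\delta\gg\log n$. When all these bounds hold, the empirical mass of each cube divided by its Gaussian mass is within $O(\delta)$ of $r$ on that cube. Let $r^0$ be a nearest element of $\F$ to this histogram, in the supremum norm on $\Omega$.
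\end{proof}

By Mehler's formula, the kernel of $e^{-tN}$ with respect to $\gamma$ satisfies
\begin{equation}\label{eq:mehler}
e^{-tN}(x,x)=(1-e^{-2t})^{-d/2}e^{|x|^2/(1+e^t)}\lesssim\frac{1+t^{-d/2}}{\varphi(x)}.
\end{equation}
We combine this with the identity
\begin{equation}\label{eq:subord}
(1+s^2N)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}e^{-ts^2N}\dd t.
\end{equation}

\begin{lemma}[Preliminary estimator]\label{lem:linear}
Let $\tilde h=\tilde r-r$ and $V_n=\E\int_\Omega|K*(\chi\tilde h)|^2r^{-1}\dd\gamma$.
\begin{enumerate}
\item We have $\E\,\err(\tilde h)^2=o(\varrho_n)$. If $d\ge3$, then also $\E[\tilde h]^2\lesssim\varrho_n$.
\item If $d=2$, then $V_n\le(\kappa(P)+o(1))\varrho_n/(4(\alpha+1))$.
\item If $d\ge3$ and $P=\gamma$, then $V_n\le C(\alpha,d,L)\,C_1^{-(d-2)/(2\alpha+d)}\varrho_n$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be one of $1$, $\chi$ and $1-\chi$. The support $A_\ell$ of $\chi_\ell$ has volume $O((1+\ell)^{d/2-1})$, and $|\nabla^i(g\chi_\ell)|\lesssim\langle y\rangle^i$. The shells omitted from \eqref{eq:linear} contribute $O((\log n)^{d/2-1}/n)=o(\varrho_n)$ to $\|\tilde h\|^2$. They are negligible because $[f]\lesssim\|f\|$.

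\smallskip\noindent\textit{Step 1: bias.} By Newton's theorem, $\Theta-\delta_0=\Delta G$ for an integrable $G$ supported in the unit ball, where $\delta_0$ is the Dirac mass. Every polynomial is the Laplacian of a polynomial of degree two higher. Hence the moments of $G$ vanish up to order $\lceil\alpha\rceil$. With $G_b=b^{-d}G(\cdot/b)$,
\[
\Theta_b*r-r=b^2\Delta(G_b*r),\qquad|\Theta_b*r-r|+|G_b*r|\lesssim b^\alpha.
\]
Let $B_\ell=g\chi_\ell(\Theta_{b_\ell}*r-r)$. Then $\|B_\ell\|\lesssim b_\ell^\alpha\gamma(A_\ell)^{1/2}$. Two integrations by parts and \eqref{eq:hermite} give $\|B_\ell\|_{H^{-2}}\lesssim b_\ell^{\alpha+2}\gamma(A_\ell)^{1/2}$. By interpolation,
\begin{equation}\label{eq:bias}
\|B_\ell\|_{(s)}\lesssim b_\ell^\alpha\gamma(A_\ell)^{1/2}(1\wedge b_\ell/s)^\beta,\qquad
[B_\ell]\lesssim b_\ell^{\alpha+1}\gamma(A_\ell)^{1/2}.
\end{equation}
These constants depend only on $(\alpha,d,L)$. For $d=2$, the second bound is $O(n^{-1/2}(1+\ell)^{-(\alpha+1)/2})$, and its sum over $\ell$ is $O(n^{-1/2})$.

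\smallskip\noindent\textit{Step 2: noise.} Let $Z_\ell$ be $g$ times the centered $\ell$th term of \eqref{eq:linear}. An observation at $x$ contributes $f/n$ before centering. Here $f$ is supported within $b_\ell$ of $x$, and $|f|\lesssim b_\ell^{-d}/\varphi(x)$. On this ball $\varphi\asymp\varphi(x)$. The contraction property of $e^{-tN}$, the positive definiteness of its kernel and \eqref{eq:mehler} give
\[
\int f\,e^{-tN}f\dd\gamma\lesssim\varphi(x)^{-1}\min\{b_\ell^{-d},\,1+t^{-d/2}\}.
\]
Insert this in \eqref{eq:subord} and integrate over $x\sim Q$. Since $1<\beta<3/2$, we obtain
\begin{equation}\label{eq:noise}
\E\|Z_\ell\|_{(s)}^2\lesssim
\begin{cases}
n^{-1}(s\vee b_\ell)^{-2},&d=2,\\
n^{-1}(1+\ell)^{d/2-1}b_\ell^{-d}(1\wedge b_\ell/s)^{2\beta},&d\ge3.
\end{cases}
\end{equation}

\smallskip\noindent\textit{Step 3: proof of (1).} Let $d\ge3$. By \eqref{eq:bias} and \eqref{eq:noise},
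\[
\big(\E\|B_\ell+Z_\ell\|_{(s)}^2\big)^{1/2}\lesssim\varrho_n^{1/2}e^{-c\ell}\,b_\ell^{-1}(1\wedge b_\ell/s)^\beta.
\]
Minkowski's inequality gives $\E[\tilde h]^2\lesssim\varrho_n$ and $\E[(1-\chi)\tilde h]^2=o(\varrho_n)$. For each fixed $\ell$ we have $\Lambda b_\ell\to0$. Substituting $s=b_\ell t$ and using dominated convergence gives $\E[\chi\tilde h]_\Lambda^2=o(\varrho_n)$.

Let $d=2$. The bias is negligible by Step~1. The factor $1-\chi$ meets $O((\log n)^{1/3})$ of the shells in \eqref{eq:linear}. For each of them, $\E[Z_\ell]^2\lesssim(\log n)^{2/3}/n$. Hence $\E[(1-\chi)\tilde h]^2\lesssim(\log n)^{4/3}/n$. Each observation affects boundedly many shells, so Step~2 also gives $\E\|\sum_\ell Z_\ell\|_{(s)}^2\lesssim\log n/(ns^2)$. Therefore $\E[\chi\tilde h]_\Lambda^2\lesssim(\log\Lambda)^2\log n/n$. Both bounds are $o(\varrho_n)$.

\smallskip\noindent\textit{Step 4: proof of (2) and (3).} By \eqref{eq:Kcrude}, the squared bias in $V_n$ is at most $CC_1^{-1}(\sum_\ell[B_\ell])^2$. By \eqref{eq:bias}, this is $O(1/n)$ for $d=2$, and it satisfies the bound in (3) for $d\ge3$.

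Put $f_x(y)=\chi(y)\sum_\ell\chi_\ell(y)\Theta_{b_\ell}(y-x)$, which vanishes unless $x\in\Omega$. The variance in $V_n$ is at most
\begin{equation}\label{eq:mainvar}
\frac1n\int_\Omega\int_\Omega|K*f_x(y)|^2\,\frac{r(x)\varphi(y)}{r(y)\varphi(x)}\dd y\dd x.
\end{equation}
Let $b=b_{\lfloor|x|^2/2\rfloor}$. Then $f_x$ is $O(b^{-d})$, is supported within $Cb$ of $x$, and has integral $\chi(x)+o(1)$. By \eqref{eq:Kbounds}, $|K*f_x(x+z)|\lesssim b^{1-d}$ for $|z|\le2Cb$. For larger $z$,
\[
|K*f_x(x+z)|\le(1+o(1))|K(z)|+O\big(b|z|^{-d}e^{-c\Lambda^2|z|^2}\big).
\]
The weight in \eqref{eq:mainvar} is at most $e^{C|z|\sqrt{\log n}}$, and $\sqrt{\log n}=o(\Lambda)$.

For $d\ge3$ and large $n$, the inner integral is therefore at most $C(\alpha,d)b^{2-d}$. Integrating over $x$ gives (3). For $d=2$ it is at most
\[
(1+o(1))\log(1/b)\int_{S^1}\nu_P^2+O(1).
\]
Here $\log(1/b)=\log(n\varphi(x))/(2\alpha+2)+O(\log\log n)$ and $|\Omega|=O(\log n)$. Part (2) follows from
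\begin{equation}\label{eq:area}
\int_{\R^2}\log_+(n\varphi(x))\dd x=(\pi+o(1))(\log n)^2.
\end{equation}
This completes the proof.
\end{proof}

\subsection{Upper Bounds}

We work on the event of Lemma~\ref{lem:pilot}, where $r\in\F^0$. Its complement contributes $O(n^{-2})$ to the risk, because all rectified maps lie within bounded distance of the identity.

Let $h=\hat r-r$. Each $r_\lambda=r+\lambda h$ is within $\delta_n$ of $r^0$ on $\Omega$. Where $\chi_+<1$, \eqref{eq:Kbounds} gives $K*(\chi h)=O(1/n)$. Applying \eqref{eq:resp2} to $\chi h$ and \eqref{eq:resp1} to $(1-\chi)h$, we get
\begin{equation}\label{eq:det}
\|R_{\hat r}-R_r\|_{L^2(P)}\le\int_0^1\|\D_{r_\lambda}h\|_{L^2(r_\lambda\gamma)}\dd\lambda
\le(1+o(1))\|h\|_K+C\err(h)+O(1/n).
\end{equation}
The objective in Algorithm~\ref{alg} is $\|\cdot\|_K^2$ plus a convex function, and $\F^0$ is convex. Its value at $r$ thus exceeds its minimum by at least $\|h\|_K^2$. Expanding this inequality gives
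\begin{equation}\label{eq:basic}
2\|h\|_K^2+M_n\err(\hat r-\tilde r)^2\le2\int u_h\dd(\check Q-Q)+M_n\err(\tilde h)^2.
\end{equation}
Suppose that a random variable $W\ge0$ satisfies
\begin{equation}\label{eq:W}
\int u_h\dd(\check Q-Q)\le(1+o(1))\|h\|_KW+o(1)W^2,
\end{equation}
with deterministic $o(1)$ terms. Then \eqref{eq:basic} implies
\[
\|h\|_K^2+M_n\err(\hat r-\tilde r)^2\le(1+o(1))W^2+M_n\err(\tilde h)^2.
\]
Now use \eqref{eq:det}, the bound $\err(h)\le\err(\hat r-\tilde r)+\err(\tilde h)$, and the choice of $M_n$. We conclude that
\begin{equation}\label{eq:oracle}
\E\|R_{\hat r}-R_r\|_{L^2(P)}^2\le(1+o(1))\,\E W^2+o(\varrho_n).
\end{equation}

For $\check Q=\tilde r\gamma$, the Cauchy--Schwarz inequality gives \eqref{eq:W} with $W^2=\int_\Omega|K*(\chi\tilde h)|^2r^{-1}\dd\gamma$. Lemma~\ref{lem:linear} then proves the upper bound on $\cR_n(P)$ in Theorem~\ref{thm:plane}, as well as \eqref{eq:C1upper}. The next lemma treats arbitrary inputs.

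\begin{lemma}[Transfer from Wasserstein distance]\label{lem:transfer}
If $\nu_P$ is uniform, then \eqref{eq:W} holds with $W=W_2(\check Q,Q)$, for every probability measure $\check Q$ with finite second moment.
\end{lemma}

\begin{proof}
Taylor expansion along an optimal coupling gives
\[
\int u_h\dd(\check Q-Q)\le\|\nabla u_h\|_{L^2(Q)}W+\tfrac12\|\nabla^2u_h\|_\infty W^2.
\]
The kernel $K$ is odd, so $u_h=-(\chi/\varphi)\,\mathsf KF_h$, where $\mathsf KF=\sum_iK_i*F_i$. By \eqref{eq:Kgauss}, the operator $\nabla\mathsf K$ has norm at most one on Lebesgue $L^2$.

Let $\mu=\sqrt{r/\varphi}$. For $x,y\in\Omega$ we have $|\mu(x)/\mu(y)-1|\le e^{C|x-y|\sqrt{\log n}}-1$. The field $F_h$ is supported in $\Omega$. Hence \eqref{eq:Kbounds} and Young's inequality give
\begin{align*}
\|\mu\nabla\mathsf KF_h-\nabla\mathsf K(\mu F_h)\|_{L^2(\Omega)}&\lesssim\Lambda^{-1}\sqrt{\log n}\,\|\mu F_h\|_{L^2},\\
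\|\mu\mathsf KF_h\|_{L^2(\Omega)}&\lesssim\Lambda^{-1}\|\mu F_h\|_{L^2}.
\end{align*}
Since $\varphi|\nabla(\chi/\varphi)|\lesssim\sqrt{\log n}$, it follows that
\[
\|\nabla u_h\|_{L^2(Q)}\le(1+o(1))\|\mu F_h\|_{L^2}\le(1+o(1))\|h\|_K.
\]

For the Hessian, write
\[
\partial_j\partial_l\mathsf KF_h(x)=\int\partial_jK(z)\cdot\{\partial_lF_h(x-z)-\partial_lF_h(x)\}\dd z.
\]
For $x\in\Omega$, the expression in braces is at most
\[
(\log n)^C\varphi(x)\,\|\chi h\|_{C^\beta}\,|z|^{\beta-1}e^{C|z|\sqrt{\log n}},
\]
because $r^0\in\F$ and $\|K\|_{L^1}\lesssim1$. The terms in which derivatives fall on $\chi/\varphi$ need only the integrability of $K$. Thus $\|\nabla^2u_h\|_\infty\le(\log n)^C\|\chi h\|_{C^\beta}$. Finally, $|h|\le2\delta_n$ on $\Omega$ and $\|h\|_{C^\alpha}\le2L$. Interpolation gives $\|\chi h\|_{C^\beta}\le(\log n)^C\delta_n^{1-\beta/\bar\alpha}$, and $\delta_n$ decays faster than every power of $\log n$.
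\end{proof}

Taking a nearly minimax $\check Q$ in \eqref{eq:oracle}, we obtain
\begin{equation}\label{eq:eff}
\cR_n(P)\le(1+o(1))\cW_n+o(\varrho_n)\qquad\text{when $\nu_P$ is uniform.}
\end{equation}

\subsection{Lower Bound in the Plane}\label{app:planar}

Let $d=2$. Take a compactly supported orthonormal wavelet basis of class $C^{\lceil\alpha\rceil+3}$ \cite{Dau}. Write its elements as
\[
\psi_\iota(y)=2^j\psi^e(2^j(y-x_\iota)),\qquad x_\iota\in2^{-j}\mathbb Z^2,\quad e\in\{1,2,3\}.
\]
Their moments vanish at least up to order three, and $\sum_{j\in\mathbb Z}\sum_e|\widehat{\psi^e}(2^j\xi)|^2=1$ for $\xi\ne0$. Consequently, every continuous multiplier $\mathfrak m$ that is homogeneous of degree $-1$ satisfies
\begin{equation}\label{eq:calderon}
\sum_e\frac1{4\pi^2}\int|\mathfrak m|^2|\widehat{\psi^e}|^2\dd\xi=\frac{\log2}{2\pi}\cdot\frac1{2\pi}\int_{S^1}|\mathfrak m|^2.
\end{equation}
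Let $\cI$ be the finite set of indices with
\[
\Lambda^2\le2^j\le\Lambda^{-1}(n\varphi(x_\iota))^{1/(2\alpha+2)}.
\]

Fix a base point $r$, possibly depending on $n$. We assume that it satisfies the inequalities defining $\F$ with a fixed margin, and that its derivatives of each order are bounded uniformly in $n$. Define
\[
g_\iota=\psi_\iota\sqrt{r/\varphi},\qquad
h=\sum_{\iota\in\cI}\theta_\iota\Big(g_\iota-r\int g_\iota\dd\gamma\Big).
\]
For a fixed $M$, draw the $\sqrt n\,\theta_\iota/M$ independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$. Each of the $O(\log n)$ levels has $C^\alpha$ norm $O(M\Lambda^{-\alpha-1})$. Hence $\|h\|_{C^\alpha}=o(1)$ uniformly in $\theta$, and $r+h\in\F$ for large $n$.

\begin{lemma}[Bayes bound]\label{lem:bayes}
Let $T_\theta$ be maps indexed by these targets, with $(T_0)_\#P=Q=r\gamma$. Suppose that there are fields $v_\iota$, and uniformly bounded and Lipschitz functions $\kappa_n$, with the following properties. For every fixed $M$,
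\begin{equation}\label{eq:B1}
\E_\theta\Big\|T_\theta-T_0-\sum_\iota\theta_\iota\,v_\iota\circ T_0\Big\|_{L^2(P)}^2=o(\varrho_n).
\end{equation}
Uniformly over the levels and centers in $\cI$,
\begin{equation}\label{eq:B2}
\sum_e\|v_\iota\|_{L^2(Q)}^2=4^{-j}\,\frac{\log2}{2\pi}\,\big(\kappa_n(x_\iota)+o(1)\big).
\end{equation}
Then the minimax risk for these maps is at least
\[
\frac1{4\pi(\alpha+1)n}\int\kappa_n(x)\log_+(n\varphi(x))\dd x-o(\varrho_n).
\]
\end{lemma}

\begin{proof}
The functions $g_\iota/r$ are orthonormal in $L^2(Q)$, and centering can only decrease their Gram matrix. The Fisher information of the sample is therefore at most $(1+o(1))nI$. That of the prior is $\pi^2nM^{-2}I$. The matrix van Trees inequality \cite{GL} bounds the expected posterior covariance of $\theta$ from below by the inverse of their sum.

The Bayes estimator of a linear function of $\theta$ is its posterior mean. So the linear term in \eqref{eq:B1} has Bayes risk at least
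\[
\frac{1}{n(1+\pi^2M^{-2}+o(1))}\sum_{\iota\in\cI}\|v_\iota\|^2_{L^2(Q)}.
\]
Level $j$ has $4^j$ centers per unit area. The number of levels present at $x$ is
\[
\frac{\log_+(n\varphi(x))}{(2\alpha+2)\log2}+O(\log\log n),
\]
and all centers lie in a disc of area $O(\log n)$. Sum \eqref{eq:B2}, remove the remainder \eqref{eq:B1} by the triangle inequality, and let first $n$ and then $M$ tend to infinity.
\end{proof}

We apply the lemma with $r=1$, $T_\theta=R_{1+h}$ and $v_\iota=-K*g_\iota$. In this application $K=K^P_{1/\Lambda}$.

\smallskip\noindent\textit{Verification of \eqref{eq:B2}.} Since $|\widehat k(\xi)|\lesssim\langle\xi\rangle^{-\beta}$, the function $\widehat{K^P_\sigma}(\xi)=\int_0^\sigma\widehat k(u\xi)\dd u$ is $O(1/|\xi|)$. As $\sigma\to\infty$ it converges to a multiplier $\mathfrak m$ of degree $-1$. Computing $\|K^P_\sigma-K^P_1\|_{L^2}^2$ first by \eqref{eq:K} and then by Plancherel's identity gives
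\[
\log\sigma\int_{S^1}\nu_P^2+O(1)=\frac{\log\sigma}{4\pi^2}\int_{S^1}|\mathfrak m|^2+O(1).
\]
Thus the circular average of $|\mathfrak m|^2$ is $\kappa(P)$.

By \eqref{eq:Kbounds} and Young's inequality,
\[
\|\sqrt\varphi\,K*g_\iota-K*\psi_\iota\|_{L^2}\lesssim\Lambda^{-1}\sqrt{\log n}\,\|\psi_\iota\|_{L^1}=o(2^{-j}).
\]
By scaling, $\|K*\psi_\iota\|_{L^2}=2^{-j}\|K^P_{2^j/\Lambda}*\psi^e\|_{L^2}$, and $2^j/\Lambda\ge\Lambda\to\infty$. Dominated convergence and \eqref{eq:calderon} give \eqref{eq:B2} with $\kappa_n=\kappa(P)$.

\smallskip\noindent\textit{Verification of \eqref{eq:B1}.} Because $\int K=0$, the field $v=\sum\theta_\iota v_\iota$ equals $-K*h$. Hence $\|\nabla v\|_\infty=o(1)$. By \eqref{eq:B2}, $\E_\theta\|v\|^2\lesssim M^2\varrho_n$. For $0\le\lambda\le1$, \eqref{eq:resp2} gives
\[
\|\D_{1+\lambda h}h-v\|\le C[h]_\Lambda+o(1)\|v\|+O(1/n).
\]
Integrating in $\lambda$ first yields $\|R_{1+\lambda h}-R_1\|\lesssim\|v\|+[h]_\Lambda+1/n$. Since $\|\nabla v\|_\infty=o(1)$, a second integration yields
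\[
\|R_{1+h}-R_1-v\circ R_1\|\le C[h]_\Lambda+o(1)\|v\|+O(1/n).
\]
The $g_\iota$ are orthonormal in $L^2(\gamma)$ and are supported in a disc of area $O(\log n)$. So $\sum\|g_\iota\|_{(s)}^2$ is at most the trace of $(1+s^2N)^{-\beta}$ restricted to this disc. By \eqref{eq:mehler} and \eqref{eq:subord}, that trace is $O(s^{-2}\log n)$. Also $\sum(\int g_\iota\dd\gamma)^2\le1$ by Bessel's inequality. Therefore
\[
\E_\theta[h]_\Lambda^2\lesssim M^2(\log\Lambda)^2\,\frac{\log n}n=o(\varrho_n).
\]

Lemma~\ref{lem:bayes} and \eqref{eq:area} now give the lower bound on $\cR_n(P)$ in Theorem~\ref{thm:plane}.

\subsection{Lower Bound in Higher Dimensions}

Fix a smooth nondecreasing function $f$ with $f=0$ on $[-1,1]$ and $f(t)=t$ for $|t|\ge2$. For $0<\tau\le1$, let $\Psi_\tau$ be the convex potential with
\[
\nabla\Psi_\tau(y)=\big(\tau y_1+(1-\tau)f(y_1),\,y_2,\dots,y_d\big).
\]
Let $r_\tau=\varphi(\nabla\Psi_\tau)\det\nabla^2\Psi_\tau/\varphi$, whose Brenier map is $(\nabla\Psi_\tau)^{-1}$. Then $r_1=1$. With constants depending only on $(\alpha,d)$, we have $c\tau\le r_\tau\le C$ and $\|r_\tau\|_{C^\alpha}\le C$.

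\begin{lemma}\label{lem:slab}
Let $d\ge3$. Suppose that $C_1<\inf r_\tau$, $\sup r_\tau<C_2$ and $\|r_\tau\|_{C^\alpha}\le L-\varsigma$, where $\varsigma>0$. For large $n$, there is a finite subset of $\F$ on which the minimax risk for $T_Q^*$ is at least
\[
c(\alpha,d,\varsigma)\,\tau^{-2+\frac{3(\alpha+1)}{2\alpha+d}}\varrho_n.
\]
If $\tau=1$, then $\nabla T_Q^*=I+o(1)$ uniformly on this subset.
\end{lemma}

\begin{proof}
Put $b=(\tau^{3/2}/n)^{1/(2\alpha+d)}$ and $D=\operatorname{diag}(\tau^{-1/2},1,\dots,1)$. Pack $[-1,1]^d$ with $J\asymp\sqrt\tau\,b^{-d}$ disjoint ellipsoids $\{y^{(i)}+bDz:|z|\le1\}$. On each of them, $\Psi_\tau$ equals $b^2|z|^2/2$ plus an affine function.

Fix a nonzero smooth $\zeta$ with compact support in the open unit ball. For $\omega\in\{0,1\}^J$, add $\omega_ib^2\eta\,\zeta(z)$ to $\Psi_\tau$ on the $i$th ellipsoid, where $\eta=c_0b^\alpha/\tau\to0$. The potential stays strongly convex. It defines a target by the same formula as $r_\tau$. The change in the ratio has derivatives of order $l$ bounded by $C_l\tau\eta b^{-l}$. Its $C^\alpha$ norm is thus $O(c_0)$, and the target belongs to $\F$ if $c_0$ is small.

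Flipping one bit gives a $\chi^2$ divergence $O(\eta^2\sqrt\tau\,b^d)=O(c_0^2/n)$. The gradient images of the ellipsoids are disjoint, do not depend on $\omega$, and have Gaussian mass of order $\sqrt\tau\,b^d$. On the $i$th image, in the corresponding affine coordinates, the Brenier map is
\[
y^{(i)}+bD(\id+\omega_i\eta\nabla\zeta)^{-1}.
\]
Flipping $\omega_i$ changes its first coordinate by $b\tau^{-1/2}(\eta\,\partial_1\zeta+O(\eta^2))$. Assouad's lemma \cite[Theorem~2.12]{Tsy} gives a risk of order at least
\[
J\cdot\sqrt\tau\,b^d\cdot b^2\eta^2/\tau\asymp c_0^2\,b^{2\alpha+2}\tau^{-2},
\]
which is the stated bound.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:efficient}--\ref{thm:rate}}

For $d\ge3$, Lemma~\ref{lem:slab} with $\tau=1$ and \eqref{eq:OTstab} give $\cW_n\gtrsim\varrho_n$. For the upper bound, project $\tilde r$ onto $\F$ in the norm $[\cdot]$, which at most doubles its error. Do the same for the source if it is unknown. Corollary~\ref{cor:stability} and Lemma~\ref{lem:linear}(1) bound the risk of the resulting rectified map by $C\varrho_n$. Together with \eqref{eq:trivial}, and \eqref{eq:C1upper} proved above, this gives Theorem~\ref{thm:rate}.

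We now know that $\cR_n(P)\gtrsim\varrho_n$ for every $d\ge2$. Hence \eqref{eq:eff} and \eqref{eq:trivial} imply Theorem~\ref{thm:efficient}.

Both bounds on $\cR_n(P)$ in Theorem~\ref{thm:plane} were proved above. The formula for $\cW_n$ follows from Theorem~\ref{thm:efficient} with $P=\gamma$, since $\kappa(\gamma)=1$. \qed

\section{Proof of Section~\ref{sec:price}}\label{app:price}

\subsection{Response of the Brenier Map in the Plane}

\begin{lemma}\label{lem:brenier}
Let $d=2$, and let $r$ be a base point as in Appendix~\ref{app:planar}. Suppose that $T_Q^*=(\nabla\Psi)^{-1}$. Suppose also that $A=(\nabla^2\Psi)^{-1}$ is uniformly positive definite, bounded and Lipschitz, with constants independent of $n$. Then
\[
\cB_n\ge\frac1{4\pi(\alpha+1)n}\int\frac{\tr A(x)}{2\sqrt{\det A(x)}}\log_+(n\varphi(x))\dd x-o(\varrho_n).
\]
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:bayes} for $T_\theta=T^*_{(r+h)\gamma}$.

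\smallskip\noindent\textit{Step 1: approximate solutions of the linearized equation.} Put $A_\iota=A(x_\iota)$, and let $\eta_\iota$ be the decaying solution of $\dv(A_\iota\nabla\eta_\iota)=\psi_\iota$. The vanishing moments of $\psi_\iota$ give
\begin{equation}\label{eq:eta}
|\nabla^i\eta_\iota(y)|\lesssim2^{j(i-1)}(1+2^j|y-x_\iota|)^{-3},\qquad i=0,1,2.
\end{equation}
Let $f_\iota$ be $\eta_\iota$ times a smooth cutoff that equals one on $B(x_\iota,1/\Lambda)$ and is supported in the double of this ball. Define
\[
\xi_\iota=-f_\iota/\sqrt q,\qquad v_\iota=A\nabla\xi_\iota.
\]
By \eqref{eq:eta},
\begin{equation}\label{eq:freeze}
\|f_\iota\|_{L^2}\lesssim4^{-j},\qquad\|A\nabla f_\iota-A_\iota\nabla\eta_\iota\|_{L^2}\lesssim\Lambda4^{-j}=o(2^{-j}).
\end{equation}
Hence $\|v_\iota\|_{L^2(Q)}=\|A_\iota\nabla\eta_\iota\|_{L^2}+o(2^{-j})$. Diagonalizing $A_\iota$ shows that
\[
\frac1{2\pi}\int_{S^1}\frac{|A_\iota\omega|^2}{(\omega^\top A_\iota\omega)^2}\dd\omega=\frac{\tr A_\iota}{2\sqrt{\det A_\iota}}.
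\]
Together with \eqref{eq:calderon}, this proves \eqref{eq:B2}.

Consider the residual $e_\iota=g_\iota+\varphi^{-1}\dv(qv_\iota)$. The symmetry of $A$ gives
\[
\varphi e_\iota=\sqrt q\,\dv(A_\iota\nabla\eta_\iota-A\nabla f_\iota)+f_\iota\dv(A\nabla\sqrt q).
\]
By \eqref{eq:hermite}, $\|\nabla(u\sqrt q)\|_{L^2}\lesssim\|u\|_{H^1}$ for every $u$. Also $|\dv(A\nabla\sqrt q)|\lesssim\sqrt q\,\log n$ on the support of $f_\iota$. So \eqref{eq:freeze} gives $\|e_\iota\|_{H^{-1}}=o(2^{-j})$. In particular, $\int g_\iota\dd\gamma=\int e_\iota\dd\gamma=o(2^{-j})$.

Let $v=\sum\theta_\iota v_\iota$ and $e=h+\varphi^{-1}\dv(qv)$. The $\theta_\iota$ are independent and centered, and $\sum_{\iota\in\cI}4^{-j}\lesssim(\log n)^2$. Therefore
\begin{equation}\label{eq:ve}
\E_\theta\|v\|^2\lesssim M^2\varrho_n,\qquad\E_\theta\|e\|_{H^{-1}}^2=o(\varrho_n).
\end{equation}
By \eqref{eq:eta}, level $j$ contributes $O(M2^j(n\varphi(y))^{-1/2})$ to $|\nabla v(y)|$. The definition of $\cI$ then gives $\|\nabla v\|_\infty=o(1)$, uniformly in $\theta$.

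\smallskip\noindent\textit{Step 2: the nonlinear remainder.} Write $T_0=\nabla\phi_0$. Since $\nabla T_0=A\circ T_0$,
\[
(\id+v)\circ T_0=\nabla\Big(\phi_0+\sum_\iota\theta_\iota\,\xi_\iota\circ T_0\Big).
\]
The Jacobian of this gradient is uniformly positive definite and bounded. It is therefore the Brenier map to $(\id+v)_\#Q$, and \eqref{eq:OTstab} gives
\[
\|T_\theta-T_0-v\circ T_0\|\lesssim W_2\big((r+h)\gamma,(\id+v)_\#Q\big).
\]

The residual $e$ has mean zero. The field $E=\nabla N^{-1}e$ satisfies $\dv(\varphi E)=-\varphi e$ and $\|E\|\lesssim\|e\|_{H^{-1}}$. Thus the curve $(r+\lambda h)\gamma$, $0\le\lambda\le1$, solves the continuity equation with velocity
\[
w_\lambda=\frac{rv+E}{r+\lambda h}.
\]
By the superposition principle \cite[Theorem~8.2.1]{AGS}, there is a random curve $Z_\lambda$ with these marginals and with $\dot Z_\lambda=w_\lambda(Z_\lambda)$. Couple $Z_1$ with $Z_0+v(Z_0)$. The Wasserstein distance above is then at most
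\[
C\sup_\lambda\big\{\|w_\lambda-v\|+\|\nabla v\|_\infty\|w_\lambda\|\big\}\le o(1)\|v\|+C\|e\|_{H^{-1}}.
\]
Now \eqref{eq:ve} proves \eqref{eq:B1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

\textit{The case $d=2$.} Fix a smooth $2\pi$-periodic function $V$ with $V''\ge-1$ everywhere and $V''=-1$ on an interval. Fix $\zeta\in C_c^\infty(1/2,1)$ with values in $[0,1]$ and equal to one on an interval. Let $J=\lfloor\sqrt{\log n}\rfloor$ and $0<\tau<1$. In polar coordinates, set
\[
\Psi(y)=\frac{|y|^2}2+u(y),\qquad
u(y)=\tau\,\zeta\Big(\frac{|y|}J\Big)\frac{|y|^2}{J^2}\,V(J\vartheta).
\]
The functions $u$ and $y\cdot\nabla u$, and their derivatives of each order, are $O(\tau)$ uniformly in $n$. With $e_\vartheta$ the angular unit vector,
\[
\nabla^2\Psi=I+\tau\,\zeta(|y|/J)\,V''(J\vartheta)\,e_\vartheta e_\vartheta^\top+O(1/J).
\]
So $\Psi$ is strongly convex for large $n$, and $(\nabla\Psi)^{-1}$ is the Brenier map to the ratio
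\[
r=\det(\nabla^2\Psi)\exp\{-y\cdot\nabla u-|\nabla u|^2/2\}.
\]
With constants depending only on $\alpha$, we have $\|r-1\|_{C^\alpha}\le C\tau$ and $c(1-\tau)\le r\le C$ for large $n$.

The factor $\tr A/(2\sqrt{\det A})$ is at least one everywhere. It tends to $(2-\tau)/(2\sqrt{1-\tau})$ on a set of area at least $c\log n$, on which $\log(n\varphi)\ge\frac13\log n$. Whenever $r$ satisfies the constraints of $\F$ with a fixed margin, Lemma~\ref{lem:brenier}, \eqref{eq:area} and Theorem~\ref{thm:plane} therefore give
\[
\liminf_{n\to\infty}\frac{\cB_n}{\cR_n(\gamma)}\ge1+c\Big(\frac{2-\tau}{2\sqrt{1-\tau}}-1\Big).
\]
A sufficiently small $\tau>0$ is admissible for all model parameters, which proves (1).

For (2), we may assume that $C_1$ is small, since the limit inferior is always at least one by \eqref{eq:trivial} and Theorem~\ref{thm:efficient}. If $C_2,L\ge C_0$, we can take $1-\tau$ to be a fixed multiple of $C_1$. This proves (2) for $d=2$.

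\smallskip\noindent\textit{The case $d\ge3$.} Again assume that $C_1$ is small and that $C_2,L\ge C_0$. Lemma~\ref{lem:slab} applies with $\varsigma=1$ and with $\tau$ a fixed multiple of $C_1$. Dividing its bound by \eqref{eq:C1upper} gives
\[
\liminf_{n\to\infty}\frac{\cB_n}{\cR_n(\gamma)}
\ge c\,C_1^{-2+\frac{3(\alpha+1)}{2\alpha+d}+\frac{d-2}{2\alpha+d}}
=c\,C_1^{-1+\frac{\alpha+1}{2\alpha+d}}\ge\frac c{\sqrt{C_1}},
\]
with $c=c(\alpha,d,L)$. This completes the proof. \qed

\end{document}
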